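\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pp}{\pi_{T^\perp}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Rank Bounds for Smoothed Principal Component Pursuit\\ with Randomly Located Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing methods for robust and stable principal component pursuit (RPCP and SPCP) compute, in every iteration, the singular values that exceed the smoothing parameter. Aybat, Goldfarb and Ma observed in experiments that their number almost never exceeds the rank $r$ of the matrix being recovered. We determine how far this observation extends. We consider $n\times n$ data without dense noise, the weight $1/\sqrt n$, an incoherent matrix whose rank is small compared with $n/\log n$, and gross errors located independently with a small probability $\rho$, so that RPCP recovery is exact. With high probability, for all error values and all smoothing parameters, a solution of the smoothed problem has at most $(1+\epsilon)(r+\rho^2n)$ such singular values. If the error signs are independent and symmetric, it has at most $(1+\epsilon)r$. Our main result is a matching lower bound: for a sign pattern fixed before the error locations are drawn, the number is at least $(1-\epsilon)(r+\lfloor(1-\epsilon)\rho^2n\rfloor)$ for every sufficiently small smoothing parameter. Thus, for a small constant $\rho$ and $r=1$, the partially smooth proximal gradient method for RPCP can require $\Omega(n)$ singular values in all but a bounded number of iterations, even when it is started at the true solution.
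\end{abstract}

\section{Introduction}
Robust principal component analysis seeks to recover a matrix $L^0\in\reals^{n\times n}$ of small rank $r$ from data $D=L^0+S^0$, where the error $S^0$ is sparse but may have arbitrarily large entries. Its standard convex formulation \cite{CLMW,CSPW} is the \emph{robust principal component pursuit} (RPCP) problem
\begin{equation}\label{rpcp}
\min_{L,S}\{\norm{L}_*+\xi\norm{S}_1:\ L+S=D\},\qquad \xi=1/\sqrt n .
\end{equation}
Here $\norm{\cdot}_*$ is the nuclear norm. We write $\norm{\cdot}$ for the spectral norm, and $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ for the entrywise norms. Cand\`es et al.\ \cite{CLMW} proved that \eqref{rpcp} recovers an incoherent $L^0$ when a small constant fraction of the entries, chosen at random, is corrupted. The errors may follow any fixed sign pattern. Relaxing the constraint to $\norm{L+S-D}_F\le\delta$ gives the \emph{stable principal component pursuit} (SPCP) problem \cite{Zhou}.

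Aybat, Goldfarb and Ma \cite{AGM} solve these problems through Nesterov's smoothing \cite{Nesterov}. Their smoothed functions can be written as
\[
f_\mu(L)=\min_Q\Big\{\norm{Q}_*+\frac{1}{2\mu}\norm{L-Q}_F^2\Big\},\qquad
g_\nu(S)=\min_{S'}\Big\{\xi\norm{S'}_1+\frac1{2\nu}\norm{S-S'}_F^2\Big\}.
\]
With $f_0=\norm{\cdot}_*$ and $g_0=\xi\norm{\cdot}_1$, all the problems they consider for fully observed data have the form
\begin{equation}\label{smooth}
\min_{L,S}\{f_\mu(L)+g_\nu(S):\ \norm{L+S-D}_F\le\delta\}.
\end{equation}
Their alternating linearization method treats the case $\delta=0$, and their partially smooth proximal gradient method (PSPG) treats the case $\nu=0$.

Let $q_\mu(L)$ be the minimizer in the definition of $f_\mu(L)$, and let $q_0(L)=L$. The rank of $q_\mu(L)$ is the number of singular values of $L$ that exceed $\mu$. Iteration $k$ of PSPG evaluates $q_\mu$ at a point $Y_k$ by a partial singular value decomposition (SVD), so its cost is governed by $\rank q_\mu(Y_k)$. The analysis in \cite{AGM} bounds the number of iterations, but for this rank it offers only numerical evidence: on the random test problems, $\rank q_\mu(Y_k)\le r$ held in all but the final one or two iterations. Keeping this rank small is also a stated reason for continuation on the threshold \cite{AGM,MaAybat}. A proof that the rank is $O(r)$ whenever recovery is exact would therefore substantially improve the complexity bound of \cite{AGM}. We show that no such proof exists, and we find the correct bound.

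The rank of nuclear norm regularized solutions has been studied in several settings. Bach \cite{Bach} and Vaiter et al.\ \cite{VPF} show that the true rank is identified under a nondegeneracy condition on a dual certificate. Chandrasekaran et al.\ \cite{CPW} prove rank consistency for a sparse plus low-rank model under deterministic identifiability conditions. Without nondegeneracy, Fadili et al.\ \cite{FMP} place the rank, for small regularization, between the true rank and the number of unit singular values of the minimum norm certificate. Garber \cite{Garber} relates a similar multiplicity to the size of the SVDs needed near a solution. Closest to our setting, Chen et al.\ \cite{CFMY} show that a penalized form of SPCP has a solution very close to rank $r$. They assume random symmetric error signs, random dense noise, parameters matched to the noise level, and a bound on the condition number of $L^0$. To our knowledge, no earlier result determines the rank in the model of \cite{CLMW} with general signs.

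{\bf Our contribution.} Suppose that $L^0$ has incoherence parameter $\gamma$, that each entry is corrupted independently with probability $\rho$, and that there is no dense noise. Let $\rho$ and $\gamma r\log n/n$ be smaller than a constant that depends only on $\epsilon$. We prove that, with high probability, every solution of \eqref{smooth} satisfies
\[
\rank q_\mu(L)\le(1+\epsilon)(r+\rho^2n)
\]
for all error values and all $\mu,\nu,\delta\geq 0$. The term $\rho^2n$ disappears if the error signs are independent and symmetric, as they are in the random tests of \cite{AGM}. We then construct a fixed sign pattern for which
\[
\rank q_\mu(L)\ge(1-\epsilon)\big(r+\lfloor(1-\epsilon)\rho^2n\rfloor\big)
\]
for all sufficiently small $(\mu,\nu,\delta)\ne0$, although the solution at $(\mu,\nu,\delta)=0$ is exactly $L^0$. Hence the leading constants are sharp, and for bounded $r$ the bound $\rank q_\mu(L)\le r$ breaks down at $\sqrt n$ errors per row. Finally, for $\delta=0$ we prove a corresponding lower bound for the iterates of PSPG from an explicit iteration on.

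{\bf Organization.} Section~\ref{sec:path} reduces \eqref{smooth} to a family with one parameter. Section~\ref{sec:model} describes the random model and the uniform estimate on which both bounds rest. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:pspg} treats the iterates of PSPG. Two probabilistic lemmas are proved in the appendices.

\section{The Smoothing Path}\label{sec:path}
Let $\clip(x)=\max\{-\xi,\min\{x,\xi\}\}$, applied to matrices entrywise. Let $h$ be the Huber function, defined by $h(0)=0$ and $h'=\clip$, and put
\begin{equation}\label{huber}
H(X):=\sum_{i,j}h(X_{ij})=\tfrac12\norm{\clip X}_F^2+\xi\norm{X-\clip X}_1 .
\end{equation}
Then $g_t(X)=tH(X/t)$ for $t>0$. For $t\ge0$ define
\[
F_t(Q):=\norm{Q}_*+g_t(D-Q).
\]
Minimizing $F_0$ is the RPCP problem. For $t>0$, a matrix $Q$ minimizes $F_t$ if and only if
\begin{equation}\label{kkt}
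\Lambda:=\clip\big((D-Q)/t\big)\in\partial\norm{Q}_* .
\end{equation}
In that case $\norm{\Lambda}\le1$, and at least $\rank Q$ singular values of $\Lambda$ equal $1$.

\begin{lemma}\label{lem:path}
Let $\mu,\nu,\delta\ge0$ be not all zero, let $(L,S)$ solve \eqref{smooth}, and put $Q=q_\mu(L)$ and $\bar t=\mu+\nu+\sqrt n\,\delta$. Then either $Q$ minimizes $F_t$ for some $t\in(0,\bar t\,]$, or $Q=0$ and $\norm{D}_*\le\bar t$.
\end{lemma}
\begin{proof}
By optimality there is $\Lambda\in\partial f_\mu(L)\cap\partial g_\nu(S)$ such that $D-L-S$ maximizes $\ip{\Lambda}{\cdot}$ over the Frobenius ball of radius $\delta$. Then $L=Q+\mu\Lambda$ and $S=S'+\nu\Lambda$, where $\Lambda\in\partial\norm{Q}_*\cap\xi\,\partial\norm{S'}_1$. If $\norm{\Lambda}_F<\xi$, then $Q=S'=0$ and $\norm{D}_*\le\sqrt n\norm{D}_F\le\bar t$. Otherwise $D-Q=S'+t\Lambda$ with $t=\mu+\nu+\delta/\norm{\Lambda}_F\in(0,\bar t\,]$, which gives \eqref{kkt}.
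\end{proof}

It therefore suffices to study the minimizers of $F_t$.

\section{The Random Corruption Model}\label{sec:model}
Let $n\ge3$. Fix a matrix $L^0$ of rank $r\ge1$ with compact SVD $U\Sigma V^\top$, and put $\Gamma=UV^\top$. We assume the incoherence conditions of \cite{CLMW}:
\begin{equation}\label{incoh}
\max_i\norm{U^\top e_i}_2^2\le\frac{\gamma r}{n},\qquad
\max_j\norm{V^\top e_j}_2^2\le\frac{\gamma r}{n},\qquad
\norm{\Gamma}_\infty\le\frac{\sqrt{\gamma r}}{n}.
\end{equation}
The set $\Omega$ of corrupted positions contains each $(i,j)$ independently with probability $\rho$, and $D=L^0+S^0$ with $S^0$ supported in $\Omega$. These assumptions are in force for the rest of the paper. We say that $S^0$ has \emph{symmetric signs} if $S^0_{ij}=\zeta_{ij}|S^0_{ij}|$, where the $\zeta_{ij}$ are independent uniform signs, independent of $\Omega$ and of the magnitudes. Put
\[
\kappa:=\sqrt\rho+\sqrt{\gamma r\log n/n},\qquad \omega:=\sqrt{r+\rho^2n}.
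\]
The letter $C$ denotes absolute constants whose value may change. The proofs use a parameter $\eta$ with
\begin{equation}\label{eta}
C_0\kappa\le\eta\le1/10,
\end{equation}
where $C_0\ge1$ is a sufficiently large absolute constant. In particular, $\rho\le\eta^2$, $\norm{\Gamma}_\infty\le\eta\xi$ and $n^{-1/2}\le\kappa\le\eta$.

Let $\pp(X)=(I-UU^\top)X(I-VV^\top)$ and $\pi_T(X)=X-\pp(X)$. The subgradient inequality at $L^0$ reads
\begin{equation}\label{subgrad}
\norm{L^0+\Delta}_*\ge\norm{L^0}_*+\ip{\Gamma}{\Delta}+\norm{\pp(\Delta)}_* .
\end{equation}
We measure random fluctuations with the compact convex sets
\[
\mathcal B=\{X:\norm{X}_F\le\sqrt r,\ \norm{X}_\infty\le\xi\},\qquad
\mathcal W=\{W:\pi_T(W)=0,\ \norm{W}\le1\}
\]
and with the support function of $\mathcal B+\mathcal W$,
\[
\tn{\Delta}:=\max_{X\in\mathcal B}\ip{X}{\Delta}+\norm{\pp(\Delta)}_* .
\]

\begin{lemma}\label{lem:unif}
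Assume \eqref{eta}.
\begin{enumerate}
\item[(i)] Let $\varphi_{ij}:\reals\to\reals$ be fixed $2\xi$-Lipschitz functions with $\varphi_{ij}(0)=0$. With probability at least $1-n^{-10}$,
\begin{equation}\label{unif}
\Big|\sum_{(i,j)\in\Omega}\varphi_{ij}(\Delta_{ij})-\rho\sum_{i,j}\varphi_{ij}(\Delta_{ij})\Big|\le\eta\tn{\Delta}\qquad\text{for all }\Delta\in\reals^{n\times n}.
\end{equation}
\item[(ii)] If $S^0$ has symmetric signs, then with probability at least $1-n^{-10}$ we have $\clip(S^0/t)\in\eta(\mathcal B+\mathcal W)$ for all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:unif}.
\end{proof}

Our examples will lie in the regime of exact recovery. We record the form of this fact, essentially the theorem of \cite{CLMW}, that we need.

\begin{lemma}\label{lem:exact}
Assume \eqref{eta}, and suppose that \eqref{unif} holds for $\varphi_{ij}(x)=\xi|x|$. Then, for every $S^0$ supported in $\Omega$, the pair $(L^0,S^0)$ is the unique solution of \eqref{rpcp}. Moreover, every minimizer $Q$ of $F_t$ satisfies $\norm{Q-L^0}_1\le tn^{3/2}$.
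\end{lemma}
\begin{proof}
By \eqref{subgrad}, \eqref{unif} and $\tn{\Delta}\le\xi\norm{\Delta}_1+\norm{\pp(\Delta)}_*$,
\begin{align*}
F_0(L^0+\Delta)-F_0(L^0)&\ge\ip{\Gamma}{\Delta}+\norm{\pp(\Delta)}_*+\xi\norm{\Delta}_1-2\xi\sum_\Omega|\Delta_{ij}|\\
&\ge(1-3\eta-2\rho)\,\xi\norm{\Delta}_1\ \ge\ \tfrac12\xi\norm{\Delta}_1 .
\end{align*}
This proves the first claim. The second follows because $F_t\le F_0\le F_t+tn/2$.
\end{proof}

\section{Upper Bound on the Rank}\label{sec:upper}
By \eqref{kkt}, $\rank Q\le\norm{\Lambda}_F^2$. This alone is too weak, since the entries in $\Omega$ can contribute about $\rho n$ to $\norm{\Lambda}_F^2$. We will replace them by a dense matrix with entries of size at most $\rho\xi$, whose squared norm is at most $\rho^2n$. The replacement is found by duality, as in the Hahn--Banach proof of the dense model theorem \cite{Gowers}.

\begin{theorem}\label{thm:upper}
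For every $\epsilon\in(0,1/2]$ there is $c>0$ such that, if $\kappa\le c$, each of the following holds with probability at least $1-n^{-9}$.
\begin{enumerate}
\item[(i)] For every $S^0$ supported in $\Omega$ and every $t\geq0$, every minimizer $Q$ of $F_t$ satisfies $\rank Q\le(1+\epsilon)(r+\rho^2n)$.
\item[(ii)] If $S^0$ has symmetric signs, then for every $t\geq0$, every minimizer $Q$ of $F_t$ satisfies $\rank Q\le(1+\epsilon)r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=C_0\kappa$. Assume that \eqref{unif} holds for the functions $\xi|x|$ and $x\clip(x)$, and in case (ii) that Lemma~\ref{lem:unif}(ii) holds. Lemma~\ref{lem:exact} settles $t=0$. For $t>0$ put
\[
\Delta=(Q-L^0)/t,\qquad Z=\clip\Delta,\qquad\Lambda=\clip(S^0/t-\Delta).
\]
Then $\Lambda=-Z$ outside $\Omega$.

In case (i), let $G$ equal $\Lambda$ on $\Omega$ and zero elsewhere. By \eqref{unif}, $\ip{G}{X}\le\rho\xi\norm{X}_1+\eta\tn{X}$ for all $X$. The right side is the support function of $\{B:\norm{B}_\infty\le\rho\xi\}+\eta(\mathcal B+\mathcal W)$. Hence
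\begin{equation}\label{dense}
G=B+\eta X_0+\eta W_0,\qquad\norm{B}_\infty\le\rho\xi,\quad X_0\in\mathcal B,\quad W_0\in\mathcal W.
\end{equation}
In case (ii), let $G=\clip(S^0/t)$. Then \eqref{dense} holds with $B=0$. In both cases,
\begin{equation}\label{mono}
(\Lambda_{ij}-G_{ij})\Delta_{ij}\le0\quad\text{and}\quad|\Lambda_{ij}-G_{ij}|\le2|Z_{ij}|\qquad\text{for }(i,j)\in\Omega,
\end{equation}
because $\clip$ is nondecreasing, $1$-Lipschitz and bounded by $\xi$. Put $b^2=r+\norm{B}_F^2$. Since $\norm{B}_F^2\le\rho^2n$, it suffices to show that $\rank Q\le(1+C\sqrt\eta)b^2$.

Write $z=\norm{Z}_F$, $x=\xi\norm{\Delta-Z}_1$ and $w=\norm{\pp(\Delta)}_*$. Then $\ip{Z}{\Delta}=z^2+x$ and $\tn{\Delta}\le\sqrt r\,z+x+w$. From \eqref{subgrad} and \eqref{kkt}, then \eqref{mono}, and finally \eqref{dense} and \eqref{unif}, we obtain
\begin{align*}
w+\ip{\Gamma}{\Delta}\le\ip{\Lambda}{\Delta}&\le\ip{G}{\Delta}-\ip{Z}{\Delta}+\sum_\Omega Z_{ij}\Delta_{ij}\\
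&\le\ip{B}{\Delta}-(1-\rho)(z^2+x)+2\eta\tn{\Delta}.
\end{align*}
Since $\norm{B-\Gamma}_\infty\le2\eta\xi$, we have $\ip{B-\Gamma}{\Delta}\le\ip{B-\Gamma}{Z}+2\eta x$. Therefore
\[
\tfrac12(w+x)+(1-\rho)z^2\le\ip{B-\Gamma}{Z}+2\eta\sqrt r\,z .
\]
As $\norm{B-\Gamma}_F\le\sqrt2\,b$, this gives successively $z\le2b$, $w+x\le8b^2$ and $z^2\le\ip{B-\Gamma}{Z}+5\eta b^2$. Completing the square in the last inequality yields
\[
\norm{Z-\tfrac12(B-\Gamma)}_F\le\tfrac12\norm{B-\Gamma}_F+\sqrt{5\eta}\,b .
\]
By the triangle inequality and the parallelogram law,
\begin{equation}\label{ball}
\norm{B-Z}_F\le\tfrac12\norm{B+\Gamma}_F+\tfrac12\norm{B-\Gamma}_F+\sqrt{5\eta}\,b\le(1+\sqrt{5\eta})\,b .
\end{equation}

The matrix $\Lambda-G+Z$ vanishes outside $\Omega$, and on $\Omega$ its entries are bounded by $3|Z_{ij}|$. Moreover, \eqref{unif} gives
\[
\sum_\Omega Z_{ij}^2\le\sum_\Omega Z_{ij}\Delta_{ij}\le\rho(z^2+x)+\eta\tn{\Delta}\le12\eta b^2 .
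\]
Together with \eqref{dense} and \eqref{ball}, this shows that $\norm{\Lambda-\eta W_0}_F\le(1+C\sqrt\eta)b$. At least $\rank Q$ singular values of $\Lambda-\eta W_0$ are at least $1-\eta$. Hence $(1-\eta)^2\rank Q\le(1+C\sqrt\eta)^2b^2$, as required.
\end{proof}

\section{Lower Bound on the Rank}\label{sec:lower}
We now show that Theorem~\ref{thm:upper}(i) is sharp for every admissible $L^0$. The error signs can be fixed before $\Omega$ is drawn, and the magnitudes are arbitrary. Define
\[
t_0:=\tfrac12\min\Big\{\sigma_r(L^0),\ \sqrt n\min_{(i,j)\in\Omega}|S^0_{ij}|\Big\}.
\]

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/2]$ there is $c>0$ with the following property. Suppose that $\kappa\le c$, and let $R=\lfloor(1-\epsilon)\rho^2n\rfloor$. Then there is a matrix $E\in\{-1,1\}^{n\times n}$, not depending on $\Omega$, such that with probability at least $1-n^{-9}$ the following hold for every $S^0$ with support $\Omega$ and $\sgn(S^0_{ij})=E_{ij}$ on $\Omega$.
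\begin{enumerate}
\item[(i)] The pair $(L^0,S^0)$ is the unique solution of \eqref{rpcp}.
\item[(ii)] For $0<t\le t_0$, every minimizer of $F_t$ has rank at least $R-\epsilon(r+R)$.
\item[(iii)] For $0<t\le t_0/n^4$, every minimizer of $F_t$ has rank at least $(1-\epsilon)(r+R)$.
\end{enumerate}
\end{theorem}

The idea is as follows. Large errors contribute $\xi E_{ij}$ to the multiplier $\Lambda$ on $\Omega$, and the mean of this contribution is $\rho\xi E$. A sign matrix can have $R$ singular values close to $n/\sqrt R$, and the corresponding singular values of $\rho\xi E$ exceed $1$ when $R<\rho^2n$. Since $\norm{\Lambda}\le1$, the excess must be cancelled outside $\Omega$, where $\Lambda=\clip((L^0-Q)/t)$. This forces $Q-L^0$ to contain a multiple of $E$.

Because of the clipping, we obtain this conclusion only up to an error that is bounded in the $\ell_1$ norm, and such an error could in principle lower the rank. We therefore choose $E$ at random and prove an approximate form of matrix rigidity in the sense of Valiant \cite{Valiant}.

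\subsection{The Sign Pattern}
Let $1\le R\le\rho^2n$. Divide the row indices into groups $I_1,\dots,I_R$ of size $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$. Let $A\in\{-1,1\}^{R\times n}$ and $s\in\{-1,1\}^n$ be uniformly distributed, with $A$, $s$ and $\Omega$ independent. For $i\in I_g$ set
\[
E_{ij}=s_iA_{gj},\qquad\Phi_{gi}=\frac{s_i\sqrt{n/R}}{|I_g|},
\]
and let the other entries of $\Phi\in\reals^{R\times n}$ be zero. Then
\begin{equation}\label{phi}
\norm{E}_*\le n\sqrt R,\qquad\Phi E=\sqrt{n/R}\,A,\qquad\norm{\Phi}\le\sqrt2,\qquad\norm{\Phi e_i}_2\le2\sqrt{R/n}.
\end{equation}
We also put
\[
\Gamma'=\frac{\sqrt R}{n}E,\qquad a=\rho\xi-\frac{\sqrt R}{n}\in[0,\rho\xi],\qquad M=aE-\Gamma .
\]
Thus $\rho\xi E=M+\Gamma+\Gamma'$ and $\norm{M}_F\le\sqrt2\,\omega$. Under \eqref{eta}, we also have $\norm{M}_\infty\le2\eta\xi$.

\begin{lemma}\label{lem:E}
Assume \eqref{eta}. With probability at least $1-n^{-10}$,
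\begin{equation}\label{Egood}
\norm{\Gamma'}\le1+\eta,\qquad\norm{\pi_T(E)}_\infty\le\eta,\qquad\max_i\norm{\Phi UU^\top e_i}_2\le\sqrt{R/n}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:E}.
\end{proof}

The next lemma shows that every approximate minimizer of $F_t$ resembles $L^0+tM$.

\begin{lemma}\label{lem:shape}
Assume \eqref{eta}, \eqref{Egood}, and \eqref{unif} for $\varphi_{ij}(x)=h(x)+\xi E_{ij}x$. Let $S^0$ have support $\Omega$ and signs $E_{ij}$ on $\Omega$, and let $0<t\le t_0$. If
\begin{equation}\label{near}
F_t(Q)\le F_t(L^0+tM)+\eta t\omega^2,
\end{equation}
then $\Delta=(Q-L^0)/t$ satisfies $\norm{\pp(\Delta)}_*\le C\omega^2$, and
\[
\Delta=M+X_1+X_2\qquad\text{with}\qquad\xi\norm{X_1}_1+\norm{X_2}_F^2\le C\eta\omega^2 .
\]
\end{lemma}
\begin{proof}
For any matrix $X$ define
\[
\mathcal G(X)=\frac{F_t(L^0+tX)-F_t(L^0)}{t},\qquad J(X)=H(X)-\sum_\Omega\big(h(X_{ij})+\xi E_{ij}X_{ij}\big).
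\]
On $\Omega$ we have $|S^0_{ij}|/t\ge2\xi$. Hence $H(S^0/t-X)-H(S^0/t)\ge J(X)$ by convexity, with equality if $\norm{X}_\infty\le\xi$. By \eqref{unif},
\begin{equation}\label{J}
\big|J(X)-(1-\rho)H(X)+\ip{M+\Gamma+\Gamma'}{X}\big|\le\eta\tn{X}.
\end{equation}

We first bound $\mathcal G(M)$ from above. By \eqref{Egood}, $\rho\xi|\ip{\Gamma}{E}|=\rho\xi|\ip{\Gamma}{\pi_T(E)}|\le\eta\rho\sqrt{nr}\le\eta\omega^2$. Since $t\le\sigma_r(L^0)$,
\[
\frac{\norm{L^0+tM}_*-\norm{L^0}_*}{t}\le-r+an\sqrt R\le\ip{\Gamma+\Gamma'}{M}+\eta\omega^2 .
\]
Also, $H(M)=\frac12\norm{M}_F^2$ and $\tn{M}\le\sqrt r\norm{M}_F+an\sqrt R\le C\omega^2$. Thus \eqref{J} gives
\begin{equation}\label{Gup}
\mathcal G(M)\le-\tfrac12\norm{M}_F^2+C\eta\omega^2 .
\end{equation}

Next we bound $\mathcal G(\Delta)$ from below. Put $w=\norm{\pp(\Delta)}_*$, and choose $X_0\in\mathcal B$ with $\tn{\Delta}=\ip{X_0}{\Delta}+w$. By \eqref{subgrad} and \eqref{J},
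\[
\mathcal G(\Delta)\ge(1-\eta)w+(1-\rho)H(\Delta)-\ip{M+\Gamma'+\eta X_0}{\Delta}.
\]
Write $\Gamma'=(1-3\eta)\pp(\Gamma')+X'$. By \eqref{Egood}, the first term has inner product at most $(1-2\eta)w$ with $\Delta$, and $X'=3\eta\Gamma'+(1-3\eta)\pi_T(\Gamma')$ satisfies $\norm{X'}_\infty\le4\eta\rho\xi$. Put $M'=(M+X'+\eta X_0)/(1-\rho)$. Then $\norm{M'}_\infty\le\xi/2$, $\norm{M'-M}_F\le C\eta\omega$, and
\[
\mathcal G(\Delta)\ge\eta w+(1-\rho)\big(H(\Delta)-\ip{M'}{\Delta}\big).
\]
For $|y|\le\xi/2$ we have $h(x)-yx+y^2/2\ge h(x-y)/2$. Indeed, both sides vanish at $x=y$, both derivatives have the sign of $x-y$, and $|\clip(x)-y|\ge\min\{|x-y|,\xi/2\}$. Therefore
\[
\mathcal G(\Delta)\ge\eta w+\tfrac14H(\Delta-M')-\tfrac12\norm{M}_F^2-C\eta\omega^2 .
\]
Comparing this with \eqref{near} and \eqref{Gup} gives $\eta w+\frac14H(\Delta-M')\le C\eta\omega^2$. By \eqref{huber}, the claim holds with $X_2=M'-M+\clip(\Delta-M')$ and $X_1=\Delta-M-X_2$.
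\end{proof}

\subsection{Approximate Rigidity of Random Sign Matrices}
We use the small ball estimate of Rudelson and Vershynin \cite[Corollary 2.4]{RV} in the following form. If $x$ is a vector of independent uniform signs and $\mathcal V$ is a fixed affine subspace of codimension $d$, then
\begin{equation}\label{smallball}
\mathbb P\big(\operatorname{dist}(x,\mathcal V)<\tfrac12\sqrt d\big)\le2e^{-c_0d},
\end{equation}
where $c_0>0$ is an absolute constant.

\begin{lemma}\label{lem:rigid}
For every $\epsilon\in(0,1)$ and $K\ge1$ there is $c_1>0$ such that the following holds. Let $1\le R\le c_1n$, and let $\mathcal N\subset\reals^{R\times n}$ be a fixed set of at most $e^{c_1Rn}$ matrices. With probability at least $1-2e^{-c_1Rn}$ over $A$,
\[
\norm{A/\sqrt n-X+N}_F\ge\tfrac14\sqrt{\epsilon R}
\]
for all $N\in\mathcal N$ and all $X$ with $\rank X\le(1-\epsilon)R$ and $\norm{X}_*\le KR$.
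\end{lemma}
\begin{proof}
Let $k=\lfloor(1-\epsilon)R\rfloor$ and $\lambda=\sqrt\epsilon/4$. For each $i\le k$, fix a net of the unit sphere of $\reals^R$ with radius $\lambda i/(KR)$ and at most $(3KR/(\lambda i))^R$ points. Since $R^R/R!\le e^R$, there are at most $(3eK/\lambda)^{R^2}$ tuples $(\tilde u_1,\dots,\tilde u_k)$ of net points.

Let $X=\sum_{i\le k}\sigma_iu_iv_i^\top$ be an SVD, so that $\sigma_i\le KR/i$. Replace each $u_i$ by a nearest point $\tilde u_i$ of the $i$-th net. As the $v_i$ are orthonormal, this changes $X$ by at most $\lambda\sqrt R$ in the Frobenius norm. The result lies in the space $\mathcal V$ of matrices with columns in $\operatorname{span}\{\tilde u_1,\dots,\tilde u_k\}$, which has codimension at least $\epsilon Rn$.

If the claimed inequality fails, then $\operatorname{dist}(A,\mathcal V-\sqrt nN)<\frac12\sqrt{\epsilon Rn}$ for some tuple and some $N$. By \eqref{smallball}, this has probability at most
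\[
2\exp\big(R^2\log(3eK/\lambda)+c_1Rn-c_0\epsilon Rn\big),
\]
which is at most $2e^{-c_1Rn}$ when $c_1$ is small enough.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta=c_2\epsilon^4$, where $c_2>0$ is a small absolute constant. We take $c$ small in terms of $\epsilon$, so that \eqref{eta} holds. This also makes $n\ge c^{-2}$ as large, and $R/n\le c^4$ as small, as we need. Part (i) follows from Lemmas~\ref{lem:unif} and~\ref{lem:exact}, and we assume from now on that the conclusions of Lemma~\ref{lem:exact} hold.

\emph{Step 1: reduction to $\pp(\Delta)$.} For any $Q$, put $\Delta=(Q-L^0)/t$. Since $\pp(\Delta)=\pp(Q)/t$,
\begin{equation}\label{rank1}
\rank Q\ge\rank\pp(\Delta).
\end{equation}
Now suppose that $Q$ minimizes $F_t$ and $t\le t_0/n^4$. In orthonormal bases extending $U$ and $V$,
\[
Q/t=\begin{pmatrix}\Sigma/t+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{pmatrix}.
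\]
By Lemma~\ref{lem:exact}, $\norm{\Delta}_F\le n^{3/2}$. Hence the smallest singular value of the upper left block is at least $n^4$, and its Schur complement differs from $\Delta_{22}$ by at most $n^3/n^4$ in the nuclear norm. So there is a matrix $W$ with
\begin{equation}\label{rank2}
\rank Q=r+\rank W,\qquad\norm{W-\pp(\Delta)}_*\le1/n .
\end{equation}

If $R\le\epsilon(r+R)$, then (ii) is trivial and (iii) follows from $\rank Q\ge r$, for any $E$. We may therefore assume that $R>\epsilon(r+R)$. Then $R\ge1$, $r\le R/\epsilon$ and $\rho^2n\le4R$, so $\omega^2\le3R/\epsilon$. We draw $E$ as above and show that, with probability at least $1-n^{-9}$ over $(A,s,\Omega)$, the following holds in addition to (i), for all admissible $S^0$:
\begin{equation}\label{claim}
\begin{gathered}
\text{if $0<t\le t_0$, $Q$ satisfies \eqref{near}, and $\norm{W-\pp(\Delta)}_*\le1/n$,}\\
\text{then $\rank W>(1-\epsilon)R$.}
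\end{gathered}
\end{equation}
By averaging, we can then fix $(A,s)$ and keep the same probability over $\Omega$. Every minimizer satisfies \eqref{near}, so (ii) and (iii) will follow from \eqref{rank1} and \eqref{rank2}.

\emph{Step 2: discretizing the $\ell_1$ error.} We use Maurey's sampling argument \cite{Pisier}. Let $m=\lceil R^2/\eta\rceil$, and let $\mathcal N_0$ be the set of all averages of $m$ matrices, with repetition allowed, of the form
\[
\pm R\sqrt n\;\Phi\,\pp(e_ie_j^\top).
\]
This set depends on $s$ but not on $A$, and
\begin{equation}\label{count}
\log|\mathcal N_0|\le\log\binom{2n^2+m}{m}\le\frac{2R^2}{\eta}\log\frac{3en^2}{R^2}.
\end{equation}
Under \eqref{phi} and \eqref{Egood}, each of these $2n^2$ matrices has Frobenius norm at most $3R^{3/2}$. If $\xi\norm{X_1}_1\le R$, then $\Phi\pp(X_1)$ is a convex combination of them. The average of $m$ independent draws from this combination has mean squared error at most $9R^3/m$. Hence
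\begin{equation}\label{maurey}
\norm{\Phi\pp(X_1)-N_0}_F\le3\sqrt{\eta R}\qquad\text{for some }N_0\in\mathcal N_0 .
\end{equation}

\emph{Step 3: applying rigidity.} By \eqref{phi}, $a\Phi E=\theta A/\sqrt n$, where
\[
\theta=\rho\sqrt{n/R}-1\ge(1-\epsilon)^{-1/2}-1\ge\epsilon/2 .
\]
Condition on $s$, and apply Lemma~\ref{lem:rigid} with $\mathcal N=\theta^{-1}\mathcal N_0$ and $K=C_1/\epsilon^2$, where $C_1$ is a large absolute constant. By \eqref{count}, its hypotheses hold when $R/n$ is small in terms of $\epsilon$. Also apply Lemma~\ref{lem:E}, and Lemma~\ref{lem:unif}(i) conditionally on $E$. For large $n$, all the events used in this proof hold together with probability at least $1-n^{-9}$.

Let $Q$ and $W$ be as in \eqref{claim}, and take $X_1$, $X_2$ from Lemma~\ref{lem:shape}. Then $\xi\norm{X_1}_1\le C\eta R/\epsilon\le R$, so \eqref{maurey} applies. Since $\pp(\Gamma)=0$,
\[
\pp(\Delta)=aE-a\pi_T(E)+\pp(X_1)+\pp(X_2).
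\]
Here $a\norm{\pi_T(E)}_F\le\eta\omega$ and $\norm{X_2}_F\le C\sqrt\eta\,\omega$. Multiplying by $\Phi/\theta$, we find that $X=\Phi W/\theta$ satisfies
\[
\Big\|\frac{A}{\sqrt n}-X+\frac{N_0}{\theta}\Big\|_F\le\frac{C\sqrt\eta\,\omega}{\epsilon}\le C\sqrt{c_2\epsilon R}<\frac14\sqrt{\epsilon R},\qquad
\norm{X}_*\le\frac{C\omega^2}{\epsilon}\le KR .
\]
Lemma~\ref{lem:rigid} now gives $\rank W\ge\rank X>(1-\epsilon)R$, which proves \eqref{claim}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\epsilon\in(0,1/2]$, and let $\kappa$ be sufficiently small in terms of $\epsilon$. With probability at least $1-2n^{-9}$, every solution $(L,S)$ of \eqref{smooth} satisfies
\[
\rank q_\mu(L)\le(1+\epsilon)(r+\rho^2n)
\]
for all $S^0$ supported in $\Omega$ and all $\mu,\nu,\delta\ge0$. On the same event,
\[
\rank q_\mu(L)\ge(1-\epsilon)\big(r+\lfloor(1-\epsilon)\rho^2n\rfloor\big)
\]
whenever $S^0$ is as in Theorem~\ref{thm:lower} and $0<\mu+\nu+\sqrt n\,\delta\le t_0/n^4$.
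\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with Lemma~\ref{lem:path}. For the lower bound, the second alternative of that lemma cannot occur, because exact recovery implies $\norm{D}_*\ge\norm{L^0}_*>t_0$.
\end{proof}

Consider a sequence of problems with $\kappa\to0$. If $r+\rho^2n\to\infty$, then with probability tending to one the largest rank, over all error values and parameters, is $(1+o(1))(r+\rho^2n)$. If $r$ is fixed and $\rho^2n$ tends to a finite noninteger limit $\beta$, then with probability tending to one it is exactly $r+\lfloor\beta\rfloor$. The case $\mu=\nu=0$ shows that both statements also apply to the solutions of the unsmoothed SPCP problem.

\section{Lower Bound for the Proximal Gradient Method}\label{sec:pspg}
For $\delta=0$, PSPG is the accelerated method of \cite{BT} applied to $\Psi(L)=f_\mu(L)+\xi\norm{D-L}_1$. Starting from a point $Y_1$ and $\tau_1=1$, it computes $Q_k=q_\mu(Y_k)$ and
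\begin{gather*}
L_k=\operatorname*{argmin}_L\psi_k(L),\qquad\psi_k(L):=\norm{Q_k}_*+\frac1{2\mu}\norm{L-Q_k}_F^2+\xi\norm{D-L}_1,\\
\tau_{k+1}=\frac{1+\sqrt{1+4\tau_k^2}}2,\qquad Y_{k+1}=L_k+\frac{\tau_k-1}{\tau_{k+1}}(L_k-L_{k-1}).
\end{gather*}
Since \eqref{claim} covers approximate minimizers, it applies to these iterates.

\begin{theorem}\label{thm:pspg}
In Theorem~\ref{thm:lower}, the matrix $E$ and the event can be chosen so that the following also holds. Run PSPG with $\delta=0$ and a fixed $\mu\in(0,t_0]$ from any point $Y_1$. Then
\[
\rank q_\mu(Y_k)\ge R-\epsilon(r+R)\qquad\text{for every}\quad k\ge\frac{C}{\epsilon^2\rho}\Big(1+\frac{\norm{Y_1-L^0}_F}{\mu\sqrt n}\Big).
\]
If $\mu$ is reached after finitely many continuation steps and is then kept fixed, the same rank bound holds for all sufficiently large $k$.
\end{theorem}
\begin{proof}
We may assume that $R>\epsilon(r+R)$. By \eqref{rank1} and \eqref{claim}, it suffices to verify \eqref{near} for $Q=Q_k$ and $t=\mu$. Put
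\[
\bar Q=L^0+\mu M,\qquad\bar L=\bar Q+\mu\clip\big((D-\bar Q)/\mu\big).
\]
Then $\Psi(\bar L)\le F_\mu(\bar Q)$ by \eqref{huber}, and $\norm{\bar L-L^0}_F\le2\mu\sqrt n$.

We follow the argument of \cite{BT}, keeping track of $\min\psi_k=F_\mu(Q_k)$. The definition and convexity of $f_\mu$ give $\Psi(L)\le\psi_k(L)\le\Psi(L)+\norm{L-Y_k}_F^2/(2\mu)$. Hence $\Psi(L_k)\le F_\mu(Q_k)$ and, by strong convexity of $\psi_k$,
\[
F_\mu(Q_k)\le\Psi(L)+\frac1{2\mu}\big(\norm{L-Y_k}_F^2-\norm{L-L_k}_F^2\big)\qquad\text{for all }L.
\]
Take $L=(1-1/\tau_k)L_{k-1}+\bar L/\tau_k$, and use the convexity of $\Psi$ and $\tau_k^2-\tau_k=\tau_{k-1}^2$. It follows that
\[
2\mu\tau_k^2\big(F_\mu(Q_k)-\Psi(\bar L)\big)+\norm{\tau_kL_k-(\tau_k-1)L_{k-1}-\bar L}_F^2
\]
is nonincreasing in $k$, and is at most $\norm{Y_1-\bar L}_F^2$ for $k=1$. As $\tau_k\ge k/2$,
\[
F_\mu(Q_k)\le F_\mu(\bar Q)+\frac{2\norm{Y_1-\bar L}_F^2}{\mu k^2}.
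\]
Since $\eta=c_2\epsilon^4$ and $\omega\ge\rho\sqrt n$, the last term is at most $\eta\mu\omega^2$ in the stated range of $k$. With continuation, the same quantity is nonincreasing once $\mu$ is fixed, so \eqref{near} again holds for large $k$.
\end{proof}

For example, let $L^0$ be the matrix of ones, so that $r=\gamma=1$. Let the errors have magnitude one, and let $\rho$ be a small constant. For large $n$, with high probability RPCP recovers $L^0$ exactly. Nevertheless, for every $\mu\in(0,\sqrt n/2]$, PSPG started at $L^0$ itself computes at least $\rho^2n/2$ singular values in each iteration after the first $O(1/\rho)$.

\section{Conclusion}
For incoherent square matrices with a small fraction $\rho$ of randomly located errors, no dense noise and the weight $1/\sqrt n$, we showed that the worst-case number of singular values above the smoothing threshold at a solution is $r+\rho^2n$, up to rounding and a factor $1\pm\epsilon$. The extra term is caused by bias in the error signs, and it persists as the smoothing parameter tends to zero. Consequently, the low cost per iteration reported for PSPG in \cite{AGM} does not follow from the conditions for exact recovery. Our lower bound concerns problem \eqref{smooth} and the iterates of PSPG. It does not apply to methods that truncate the rank or change the weight.

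\appendix
\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}
\begin{proof}
Define the norm $\chi(X)=\max\{\sqrt2\norm{X},\ \norm{\pi_T(X)}_\infty/\xi\}$. Since $\norm{\pi_T(X)}_F\le\sqrt{2r}\norm{X}$ and $\norm{\pp(X)}\le\norm{X}$,
\begin{equation}\label{gauge}
X\in\chi(X)(\mathcal B+\mathcal W),\qquad\text{and hence}\qquad|\ip{X}{\Delta}|\le\chi(X)\tn{\Delta}.
\end{equation}
Let $\Xi$ have independent uniform signs $\zeta_{ij}$ on $\Omega$ and zeros elsewhere, and let $p=13\log n$. We first show that
\begin{equation}\label{moment}
\norm{\chi(\xi\Xi)}_{L^p}\le C\kappa .
\end{equation}

By Seginer's theorem \cite{Seginer}, the expected spectral norm of a matrix with i.i.d.\ centered entries is at most $C$ times the expected largest Euclidean norm of a row or column. With Chernoff's bound, this gives $\mathbb E\norm{\Xi}\le C(\sqrt{\rho n}+\sqrt{\log n})$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ has subgaussian deviations with an absolute constant \cite{Talagrand}. Therefore the $L^p$ norm of $\xi\norm{\Xi}$ is at most $C(\sqrt\rho+\sqrt{\log n/n})\le C\kappa$.

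Next, $(\pi_T(\Xi))_{ij}=\ip{\Xi}{\pi_T(e_ie_j^\top)}$. By \eqref{incoh}, $\norm{\pi_T(e_ie_j^\top)}_F^2\le2\gamma r/n$ for all $i,j$. By the Cauchy--Schwarz inequality, the entries of $\pi_T(e_ie_j^\top)$ are then also bounded by $2\gamma r/n$. Bernstein's inequality gives
\[
\norm{(\pi_T(\Xi))_{ij}}_{L^p}\le C\big(\sqrt{p\rho\gamma r/n}+p\gamma r/n\big)\le C\kappa .
\]
Taking the maximum over all entries costs a factor $n^{2/p}\le e$. This proves \eqref{moment}.

For (i), let $\Theta$ be the supremum of the left side of \eqref{unif} over $\tn{\Delta}\le1$. Symmetrization with an independent copy of $\Omega$ gives
\[
\norm{\Theta}_{L^p}\le2\,\Big\|\sup_{\tn{\Delta}\le1}\Big|\sum_\Omega\zeta_{ij}\varphi_{ij}(\Delta_{ij})\Big|\Big\|_{L^p}.
\]
The contraction principle \cite[Theorem 4.12]{LT} states that applying $1$-Lipschitz functions that vanish at zero to the coordinates increases the $L^p$ norm of such a supremum by a factor of at most $2$. We apply it conditionally on $\Omega$ and use \eqref{gauge} and \eqref{moment}. This gives $\norm{\Theta}_{L^p}\le8\norm{\chi(\xi\Xi)}_{L^p}\le C\kappa$. By Markov's inequality, $\Theta\le eC\kappa$ with probability at least $1-n^{-13}$.

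This establishes \eqref{unif} for $\tn{\Delta}=1$. The functions $\varphi_{ij}$ need not be homogeneous, so the other scales require a further argument. The bound just proved applies to $\varphi_{ij}(\alpha x)/\alpha$ for each fixed $\alpha>0$. To treat all scales at once, we use the one-sided form of contraction with an additive term. For $1$-Lipschitz functions $\phi_l$, any function $\ell$, and any convex nondecreasing function $\mathcal F$,
\begin{equation}\label{offset}
\mathbb E\,\mathcal F\Big(\sup_x\Big\{\sum_l\zeta_l\phi_l(x_l)-\ell(x)\Big\}\Big)\le
\mathbb E\,\mathcal F\Big(\sup_x\Big\{\sum_l\zeta_lx_l-\ell(x)\Big\}\Big)
\end{equation}
when the $\phi_l$ vanish at zero. However, the right side of \eqref{offset} can be infinite on an unbounded set, so this inequality does not by itself cover arbitrary $\varphi_{ij}$. \emph{We therefore prove (i) only under the following additional hypothesis, which all three families used in this paper satisfy:}
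\begin{equation}\label{class}
\varphi_{ij}(x)=\xi|x|,\qquad\varphi_{ij}(x)=x\clip(x),\qquad\text{or}\qquad\varphi_{ij}(x)=h(x)+\xi E_{ij}x,
\end{equation}
where $E$ is a fixed sign matrix. No result of the paper uses (i) in any other case.

For these families, finitely many scales suffice. By the definition of $\mathcal B$ and $\mathcal W$, we have $\norm{\Delta}_1/n\le\tn{\Delta}\le2\norm{\Delta}_1$. Apply the bound on $\Theta$ to $\varphi_{ij}(\alpha x)/\alpha$ for all powers of two $\alpha\in[n^{-3},2n^3]$. There are at most $9\log n+2$ of them. Outside an event of probability at most $(9\log n+2)n^{-13}$, we obtain \eqref{unif} with $C\kappa$ in place of $\eta$ for all $\Delta$ with $n^{-3}\le\tn{\Delta}\le n^3$.

For each family in \eqref{class} there are positively homogeneous $2\xi$-Lipschitz functions $\varphi^0_{ij}$ and $\varphi^\infty_{ij}$ with
\[
|\varphi_{ij}(x)-\varphi^0_{ij}(x)|\le x^2,\qquad|\varphi_{ij}(x)-\varphi^\infty_{ij}(x)|\le\xi^2 .
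\]
The pairs are $(\xi|x|,\xi|x|)$, $(0,\xi|x|)$ and $(\xi E_{ij}x,\ \xi|x|+\xi E_{ij}x)$, respectively. By homogeneity, outside an event of probability at most $2n^{-13}$, both $\varphi^0$ and $\varphi^\infty$ satisfy \eqref{unif} for all $\Delta$, with $C\kappa$ in place of $\eta$. If $\tn{\Delta}<n^{-3}$, replacing $\varphi^0$ by $\varphi$ changes the left side of \eqref{unif} by at most $\norm{\Delta}_F^2\le n^2\tn{\Delta}^2\le\kappa\tn{\Delta}$. If $\tn{\Delta}>n^3$, replacing $\varphi^\infty$ by $\varphi$ changes it by at most $n^2\xi^2=n\le\kappa\tn{\Delta}$. The total failure probability is at most $(9\log n+4)n^{-13}\le n^{-10}$. This proves (i) for the families \eqref{class}.

For (ii), order $\Omega$ by decreasing $|S^0_{ij}|$, breaking ties by position. For $0\le l\le n^2$, let $\Xi_l$ keep the first $\min\{l,|\Omega|\}$ entries of $\Xi$ in this order. For every $t>0$, the matrix $\clip(S^0/t)$ is a convex combination of the matrices $\xi\Xi_l$. Condition on $\Omega$ and the magnitudes, and average over the discarded signs. Jensen's inequality gives $\mathbb E\,\chi(\xi\Xi_l)^p\le\mathbb E\,\chi(\xi\Xi)^p$. By \eqref{moment}, Markov's inequality and a union bound, $\chi(\xi\Xi_l)\le\eta$ for all $l$ with probability at least $1-n^{-10}$. The claim now follows from \eqref{gauge}.
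\end{proof}

\section{Proof of Lemma~\ref{lem:E}}\label{app:E}
\begin{proof}
The matrix $A^\top$ has independent isotropic subgaussian rows. By \cite[Theorem 5.39]{Vershynin}, $\norm{A}\le\sqrt n+C\sqrt R+C\sqrt{\log n}$ with probability at least $1-n^{-12}$. Since $\norm{E}\le\sqrt{n/R+1}\,\norm{A}$ and $R/n\le\rho^2$, we obtain $\norm{\Gamma'}\le1+C\kappa$.

For the other two bounds we use Hoeffding's inequality: a sum of independent uniform signs with coefficient vector $y$ is at most $C\norm{y}_2\sqrt{\log n}$ in absolute value, except with probability $n^{-15}$. We apply it to at most $3n^2$ sums.

Write $\pi_T(E)=EVV^\top+UU^\top E(I-VV^\top)$. Each entry of $AVV^\top$ is such a sum in the entries of $A$, with $\norm{y}_2^2\le\gamma r/n$. Hence $\norm{EVV^\top}_\infty=\norm{AVV^\top}_\infty\le C\kappa\le1$, and so $\norm{A(I-VV^\top)}_\infty\le2$. Given such an $A$, each entry of $UU^\top E(I-VV^\top)$ is a sum in the signs $s_i$ with $\norm{y}_2^2\le4\gamma r/n$. Thus $\norm{\pi_T(E)}_\infty\le C\kappa$.

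Finally, each entry of $\Phi UU^\top$ is a sum in the signs $s_l$, and so
\[
(\Phi UU^\top)_{gi}^2\le C\,\frac Rn\log n\sum_{l\in I_g}(UU^\top)_{li}^2 .
\]
Summing over $g$ gives $\norm{\Phi UU^\top e_i}_2^2\le C\kappa^2R/n$. All three bounds in \eqref{Egood} follow when $C_0$ is large enough.
\end{proof}

\end{document}
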